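# Hybrid CSP Cannot Always Be Discretized with Finitely Many Real Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Code generation from Hybrid CSP (HCSP) starts by replacing a process with an approximately bisimilar discrete process. We show that this step can be impossible for every discretization method. We give a guard-free process with bounded variables and one stable linear differential equation that is not approximately bisimilar, at value precision 1/50 or finer, to any program with finitely many real variables and semialgebraic operations. The program may use exact arithmetic, timers, arbitrary real constants and unlimited digital memory. A stable polynomial equation defeats programs with exp and sin as well. More generally, an analytic, forward complete equation can be eliminated from all processes by semialgebraic programs if and only if its flow is semialgebraic.

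Conversely, every process with such equations and polynomial expressions can be discretized at every precision, without stability, robustness or a time bound, provided the program may read a timer, use one possibly noncomputable constant, and store two more reals per external communication. For the equations $\dot x=\pm x$, this can be done algorithmically with rational constants if and only if the real exponential field is decidable.

**Keywords:** HCSP, approximate bisimulation, discretization, lower bounds, o-minimality

## 1 Introduction

Model-based design of an embedded system begins with a model that combines software and physical dynamics, and ends with a program. Properties verified on the model are useful only if they survive this translation. Hybrid CSP [12,24] describes such models by adding ordinary differential equations (ODEs) and interrupts to CSP. The central step of the translation is to remove the ODEs.

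Yan, Jiao, Li, Wang and Zhan [22] gave this step a correctness criterion. Building on [11,15], they require the model and its discretization to be approximately bisimilar, with a time precision $h$ and a value precision $\varepsilon$. Their theorem for the Euler method assumes that the ODEs are Lipschitz and globally asymptotically stable (GAS), that the process is robustly safe, and that each repetition has a known bound. Robust safety means that guards are decided with a margin. They propose removing GAS and robust safety as future work. Later translations to SystemC [23] and C [21] remove GAS, but keep robustness and work on a bounded time interval.

Embedded systems, however, interact with their environment indefinitely. This leaves a basic question: does every HCSP process have *some* approximately bisimilar discrete process?

The earlier work we know of does not answer it. The abstractions of nonlinear hybrid automata in [13] are in general simulations. The elimination of ODEs in [19] concerns the truth of formulas. Finite bisimulations of o-minimal hybrid systems [16] rely on resets that forget the continuous state. On the negative side, an unstable ODE need not have a countable approximately bisimilar model [20], but a discrete HCSP process has uncountably many states. Lower bounds on the number of reals that must be sent or stored [1,2] concern exact computation on prescribed inputs. An approximate bisimulation may instead alter every delay and every input slightly. The alteration need not be continuous, and its low-order digits can carry an unlimited amount of advice.

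We answer the question negatively and identify the obstruction as real-valued memory. The contributions are as follows.

- We prove a lower bound on the number of real registers of any implementation (Theorem 1). It applies to a process with two tanks that is linear in its continuous part, GAS and robustly safe. With semialgebraic operations and $\varepsilon\le1/50$, running the tanks $m$ times needs exactly $m$ registers, and running them indefinitely admits no discretization (Theorem 6).
- We determine the analytic, forward complete ODEs that semialgebraic programs can eliminate from all processes. They are those whose flow is semialgebraic, so that no approximation was needed (Theorem 2). An ODE with an exponentially stable equilibrium is never among them. Adding the elementary functions to the target language does not restore discretizability (Theorem 3).
- We show that growing memory suffices for all processes with analytic, forward complete ODEs and polynomial expressions (Theorem 4). The target uses deterministic loops, a readable timer and one real constant. With this target and bounded repetition, finitely many variables suffice, and both GAS and robust safety can be dropped. For $\dot x=\pm x$, making the translation effective is equivalent to a positive solution of Tarski's exponential function problem (Theorem 5).

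The lower bound adapts the use of ranks of derivatives in [1] to functions that are only measurable, and uses an argument on matrix pencils going back to Flanders [10]. The upper bound combines o-minimality with Cantor's back-and-forth construction. Using a real constant as an oracle is standard [6].

Sec. 2 collects the facts on definable sets that we need. Sec. 3 defines approximate bisimulation and register machines, and Sec. 4 recalls HCSP. Sec. 5 states the general results, Sec. 6 treats the two tanks, and Sec. 7 concludes. All proofs are in the Appendix.

## 2 Preliminary

We use the infinity norm. An ODE $\dot{\mathbf x}=\mathbf f(\mathbf x)$ is *forward complete* if its flow $\varphi(t,\mathbf x)$ exists for all $t\ge0$. It is *GAS* if it has a Lyapunov stable equilibrium that attracts every trajectory. If $\mathbf f$ is analytic, so is $\varphi$.

A *library* $\mathcal L$ is a countable set of real analytic functions. Let $\mathbb R_{\mathcal L}$ be the ordered real field expanded by the restrictions of these functions to compact rational boxes in their domains. *Definable* means first-order definable in $\mathbb R_{\mathcal L}$ with real parameters, and *$K$-definable* restricts the parameters to $K$. For the empty library, definable means semialgebraic. The structure $\mathbb R_{\mathcal L}$ is o-minimal [7]: each definable subset of $\mathbb R$ is a finite union of points and intervals.

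A set is *σ-definable* if it is a countable union of definable sets, and a function is σ-definable if its graph is. Such sets are closed under countable unions, finite intersections, products and projections. The floor function is σ-definable over every library. The functions exp, log, sin, cos and arctan are σ-definable over $\{\exp,\sin\}$.

Let $K\subset\mathbb R$ be countable. A point is *generic* if it lies in no $K$-definable set with empty interior. We use three standard facts [8,18].

**(G1)** Almost every point is generic. A countable union of $K$-definable sets that contains a generic point contains a neighbourhood of it.

**(G2)** A $K$-definable function defined at a generic point $p^0$ is analytic near $p^0$. The germs at $p^0$ of these functions form a field closed under partial derivatives, and a nonzero germ does not vanish at $p^0$.

**(G3)** If $p^0$ is generic and $r$ is a real tuple, there is a possibly empty tuple $z^0$ such that $(p^0,z^0)$ is generic and $r$ is the value there of a $K$-definable map.

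The analyticity in (G2) follows from $C^k$ cell decomposition and Tamm's theorem [9]. That theorem gives, for each function definable in $\mathbb R_{\mathcal L}$, a number $k$ such that the function is analytic wherever it is locally $C^k$.

## 3 Transition systems and approximate bisimulation

A *transition system* consists of states, initial states, an observation map $H$ into a Euclidean space, and labelled transitions. A label is a delay $d\ge0$ or a communication $ch?c$ or $ch!c$. Internal steps will be absorbed into these transitions.

**Definition 1 (Approximate bisimulation).** Two labels *match* if both are communications, or both are delays differing by at most $h$. A relation $\mathcal B$ between two transition systems is an *$(h,\varepsilon)$-approximate bisimulation* if, for all $(q_1,q_2)\in\mathcal B$,

1. $\|H_1(q_1)-H_2(q_2)\|\le\varepsilon$, and
2. each transition of either state is answered by a transition of the other with a matching label, such that the targets are related.

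We write $T_1\cong_{h,\varepsilon}T_2$ if such a relation relates each initial state of either system to an initial state of the other. The bisimulation is *strict* if communications can always be answered on the same channel, in the same direction, and with a value within $\varepsilon$.

The liberal matching of communications is that of [22]. Our lower bounds hold for it, while Theorem 4 gives a strict bisimulation.

**Definition 2 (Machine).** A *machine with $N$ registers over $\mathcal L$* is a transition system whose states lie in $C\times\mathbb R^N$ for a countable set $C$ of control states. For each pair of control states, the two relations "there is a delay transition" and "there is a communication transition" between register contents are σ-definable. For each control state, the observation map is σ-definable.

This is a generous version of the model of [3] with a fixed number of real registers. Nothing is required to be computable, so the control can hold unlimited digital memory and any oracle.

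## 4 Hybrid CSP (HCSP)

### 4.1 HCSP

We use the syntax of [22], with a deterministic loop added:

$$
\begin{aligned}
P::={}&\text{skip}\mid x:=e\mid \text{wait }d\mid ch?x\mid ch!e\mid P;Q\mid B\to P\mid P\sqcap Q\mid P^*\mid \text{while }B\text{ do }P\\
&\mid\ \square_{i}(io_i\to P_i)\mid\langle\dot{\mathbf x}=\mathbf f\ \&\ B\rangle\mid\langle\dot{\mathbf x}=\mathbf f\ \&\ B\rangle\unrhd\square_i(io_i\to P_i),\\
S::={}&P\mid S\,\|\,S .
\end{aligned}
$$

Here $\sqcap$ is internal choice, $\square$ is external choice between communications, and $P^*$ repeats $P$ any number of times. An evolution runs until its domain $B$ fails, or until one of the communications after $\unrhd$ occurs. An omitted domain is *true*.

In an *HCSP process*, expressions are polynomials with real coefficients, guards are Boolean combinations of comparisons, domains are open, and ODEs are analytic and forward complete. Each process comes with an initial valuation.

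In a *discrete process over $\mathcal L$*, expressions may be arbitrary total σ-definable functions. Its only evolutions are timers $\langle\dot t=1\ \&\ t<e\rangle$, where $t$ does not occur in $e$. A timer may be interrupted and then read.

Our running example has an upper tank with level $x_1$ that drains into a lower tank with level $x_2$:

$$
\mathit{Drain}\ =\ x_1:=1;\ x_2:=0;\ \langle\dot x_1=-x_1,\ \dot x_2=x_1-x_2\rangle\unrhd(\mathit{stop}!0\to\text{skip}).
$$

The environment decides when the draining stops.

### 4.2 Transition system of HCSP

Regard $\text{wait }d$ as a hidden timer. The operational semantics then gives a process finitely many locations $\ell$, with the following data at each.

- There are finitely many $\tau$-edges, each with a guard and an update of the valuation $v$. They represent assignments, tests, internal choices, loop decisions, domain exits and synchronizations between components.
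- There are finitely many edges for external communications. An output sends the value of an expression, and an input stores any real value.
- There is a flow $\varphi_\ell$, which is constant on variables that are not evolving.

Let $O_\ell$ be the set of valuations at which no $\tau$-edge is enabled. A state $(\ell,v)$ is *stable* if $v\in O_\ell$. For an HCSP process, $O_\ell$ is empty or an intersection of domains, hence open. The process may flow for time $d$ if $\varphi_\ell(s,v)\in O_\ell$ for $0\le s<d$. A terminated process lets time pass.

As in [22], we compress internal steps. Our convention is that they run to completion, so the states of $T(S)$ are the stable states.

- A communication transition is a communication followed by $\tau$-steps.
- A delay $d$ is a finite sequence of flows and $\tau$-steps of total duration $d$.
- The initial states are those reached from the initial valuation by $\tau$-steps.

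When $S$ is compared with an implementation, we observe the variables of $S$ and their namesakes in the implementation. We write $S$ for $T(S)$.

**Lemma 1.** *The transition system of a discrete process over $\mathcal L$ is a machine over $\mathcal L$, with one register per variable or timer. This remains true if parallel components share variables.*

In particular, the lower bounds below cover Euler and Runge–Kutta discretizations with any programmable step control, when the vector field is σ-definable over the library.

## 5 Discretization of HCSP

### 5.1 A lower bound on real memory

Let $\Gamma\subseteq[0,1]^n$. A *sampler* for $\Gamma$ is a sequential process $\mathit{Draw}$ such that, from every valuation, the values of $\mathbf x=(x_1,\dots,x_n)$ with which it can terminate form exactly $\Gamma$. For example, $\mathit{Drain}$ samples $\{(e^{-t},te^{-t}):t\ge0\}$.

We place the sampler in a context with fresh channels and two fresh variables: an accumulator $u\in[0,1]$, and a variable $k$ recording the last command. Put

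$$
o_j=\frac{u+x_j}{2}\quad(1\le j\le n),\qquad o_{n+1}=4u(1-u),\qquad o_{n+2}=3u^2-2u^3 .
$$

For a fixed $\mathbf x^0\in\Gamma$, define

$$
\begin{aligned}
\mathit{Test}(\mathit{Draw})={}&u:=0;\ k:=0;\ \mathbf x:=\mathbf x^0;\\
&\Big(\big(ch_0!0\to(k:=0;\ \mathit{Draw})\big)\ \square\ \square_{j=1}^{n+2}\big(ch_j!0\to(k:=j;\ u:=o_j)\big)\Big)^* .
\end{aligned}
$$

The process $\mathit{Test}_m(\mathit{Draw})$ allows only $m$ draws. It uses a fresh counter $i$, initially $0$, and replaces $\mathit{Draw}$ by $i<m\to(i:=i+1;\mathit{Draw})$.

**Definition 3.** The set $\Gamma$ is *non-integrable over $\mathcal L$* if it is uncountable and its closure contains the image of no nonconstant analytic curve whose derivative is definable.

**Theorem 1 (Memory lower bound).** *Let $\mathit{Draw}$ sample a set that is non-integrable over $\mathcal L$. Let $h\ge0$ and $\varepsilon\le1/50$. Every machine over $\mathcal L$ that is $(h,\varepsilon)$-approximately bisimilar to $\mathit{Test}_m(\mathit{Draw})$ has at least $m$ registers. No machine over $\mathcal L$, and hence no discrete process over $\mathcal L$, is $(h,\varepsilon)$-approximately bisimilar to $\mathit{Test}(\mathit{Draw})$.*

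The last two operations magnify any error in $u$, so the machine's state must determine $u$ exactly, although the decoding may be very irregular. We perturb a run of the machine and differentiate the decoded value in the sense of distributions. The derivatives span a vector space over the field of definable germs. Its dimension is at most the number of registers, and each draw can be used to increase it.

### 5.2 Which differential equations can be eliminated

**Lemma 2.** *Let $\psi:[0,1]\to[0,1]$ be continuous and not definable on any nonempty open interval. Then every uncountable subset of*

$$
\Gamma_\psi=\{(s,s^2,\psi(s),\psi(s)^2):0\le s\le1\}
$$

*is non-integrable.*

A process *uses only $\mathbf f$* if each of its evolutions consists of copies of $\dot{\mathbf x}=\mathbf f(\mathbf x)$ and clocks $\dot t=1$. Call $\mathbf f$ *eliminable* if each such process is, for all $h,\varepsilon>0$, approximately bisimilar to a discrete process over the empty library.

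**Theorem 2 (Eliminable equations).** *Let $\mathbf f:\mathbb R^n\to\mathbb R^n$ be analytic and forward complete. Then $\mathbf f$ is eliminable if and only if its flow is semialgebraic on $[0,\infty)\times\mathbb R^n$. In particular, $\mathbf f$ is not eliminable if its Jacobian at some equilibrium has a nonzero eigenvalue.*

Thus chains of integrators and $\dot x=-x^3$ are eliminable, while $\dot x=-x$ and the harmonic oscillator are not. The last two can be solved exactly with exp and sin, but the obstruction returns for that library too.

**Theorem 3 (Elementary functions do not suffice).** *The system*

$$
\dot y_1=-y_1,\qquad \dot y_2=-y_2-y_1^2y_3,\qquad \dot y_3=-y_3+2y_2^3 \tag{1}
$$

*is GAS. There is a guard-free HCSP process with bounded variables, whose only ODE is (1), that is not $(h,\varepsilon)$-approximately bisimilar to any machine over $\{\exp,\sin\}$, for any $h\ge0$ and $\varepsilon\le1/50$.*

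### 5.3 Discretization with growing memory

We now give the discrete process a list of reals, to which it can append and whose entries it can read. The remaining difficulty is that, without robust safety, an input or an interrupt may put a trajectory exactly on the boundary of a guard. Numerical approximation cannot detect this. We use the two precisions to move all such critical inputs and instants to rational numbers.

Fix an HCSP process $S$. Let $\mathcal M_S$ be $\mathbb R_{\mathcal L}$ for the library of flows $\varphi_\ell$, with names for the constants and initial values of $S$. Let $\Theta_S$ be its first-order theory. In this subsection, formulas are those of $\mathcal M_S$, without further parameters.

**Lemma 3 (Rational coding).** *Let $\eta>0$ be rational. There are increasing homeomorphisms $\pi_{\mathbf c}:\mathbb R\to\mathbb R$, indexed by finite real lists $\mathbf c$, such that $\pi_{\mathbf c}(0)=0$ and $|\pi_{\mathbf c}(t)-t|\le\eta$, with the following properties. Let $\Pi$ fix the empty list, and put $\Pi(\mathbf c,t)=(\Pi(\mathbf c),\pi_{\mathbf c}(t))$.*

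1. *The set $\pi_{\mathbf c}(\mathbb Q)$ consists exactly of the reals definable from $\Pi(\mathbf c)$.*
2. *A program with oracle $\Theta_S$, accessing $\mathbf c$ only by comparing entries with rationals, can decide every formula at $\Pi(\mathbf c)$. It can also convert, in both directions, between a rational $a$ and a formula defining $\pi_{\mathbf c}(a)$ from $\Pi(\mathbf c)$.*

Algorithm 1 represents the valuation of $S$ by a formula that defines it from $\Pi(\mathbf c)$. When its timer shows $t$, the process $S$ has run for time $\pi_{\mathbf c}(t)$ since the last external communication, or since the start if there has been none.

**Algorithm 1: the discretization of $S$.** Decrease $\varepsilon$ to a positive rational, and choose a rational $\eta$ with $0<2\eta\le\min(h,\varepsilon)$. Start with $\mathbf c$ empty, $a=t=0$, and $(\ell,v)$ the initial configuration of $S$. Repeat the following forever, writing $\pi$ for the map $\pi_{\mathbf c}$ at the start of the iteration.

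1. While $v\notin O_\ell$, choose internally an enabled $\tau$-edge and apply it to $(\ell,v)$.
2. Let $\delta\in(0,1]$ be largest such that, for $0\le s<\delta$, the valuation $\varphi_\ell(s,v)$ lies in $O_\ell$, and it and the offered output values are within $\varepsilon/2$ of those at $v$. Put $b:=\pi^{-1}(\pi(a)+\delta)$.
3. Set the observed variables and the values to be output to rationals within $\varepsilon/2$ of their values at $v$.
4. Run $\langle\dot t=1\ \&\ t<b\rangle$, interruptible by the communications offered at $\ell$.
5. If the timer expires, put $v:=\varphi_\ell(\delta,v)$ and $a:=b$.
6. If a communication occurs, append $t$ to $\mathbf c$ and put $v:=\varphi_\ell(\pi(t)-\pi(a),v)$. For an input, also append the received value, and take the last entry of the new $\Pi(\mathbf c)$ as the value received by $S$. Apply the communication edge to $(\ell,v)$, and reset $a$ and $t$ to $0$.

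**Theorem 4 (Discretization without stability or robustness).** *Let $S$ be an HCSP process as in Sec. 4.1, and let $h,\varepsilon>0$. Algorithm 1 is a sequential discrete process with a list, and it is strictly $(h,\varepsilon)$-approximately bisimilar to $S$. It uses only $+,-,\times,\div$, comparisons, one timer, rational constants, and one real constant encoding $\Theta_S$. It appends at most two entries per external communication.*

*If each run of $S$ has at most $m$ external communications, the list can be replaced by $2m$ variables.*

The last assertion covers the bounded repetitions of [22]. The theorem gives no bound on the computation between two timer steps, and the real constant need not be computable. The next result shows what removing that constant would involve.

**Theorem 5 (Effectivity).** *Consider HCSP processes with rational constants and initial values, whose evolutions consist of equations $\dot x=x$, $\dot x=-x$ and $\dot x=1$. The following are equivalent.*

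1. *An algorithm maps each such process and rationals $h,\varepsilon>0$ to an $(h,\varepsilon)$-approximately bisimilar discrete process with a list, whose expressions use only $+,-,\times,\div$ and rational constants, and whose initial values are rational.*
2. *The first-order theory of $(\mathbb R,+,\cdot,<,\exp)$ is decidable.*

Statement 2 follows from Schanuel's conjecture [17].

## 6 Case study

Let $\mathit{Tanks}=\mathit{Test}(\mathit{Drain})$ and $\mathit{Tanks}_m=\mathit{Test}_m(\mathit{Drain})$, with $\mathbf x^0=(1,0)$.

The process $\mathit{Tanks}$ has three variables in $[0,1]$ and a command variable in $\{0,\dots,4\}$. Its constants are rational, and it receives no data. Its only ODE is linear, with double eigenvalue $-1$, and is therefore Lipschitz and GAS. It has no guards and no domain exits, so it is robustly safe in the sense of [22]. Among the hypotheses of the main theorem of [22], only the bound on repetition fails.

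**Theorem 6.** *Let $h\ge0$ and $0<\varepsilon\le1/50$. Over the empty library, the least number of registers of a machine that is $(h,\varepsilon)$-approximately bisimilar to $\mathit{Tanks}_m$ is exactly $m$. No discrete process over the empty library is $(h,\varepsilon)$-approximately bisimilar to $\mathit{Tanks}$.*

Keeping a separate stopwatch for every past run of the tanks is thus optimal, although the continuous state of the model is three-dimensional.

## 7 Conclusion

Differential equations add expressive power to HCSP even up to approximate bisimilarity. Stability of each ODE and robust safety do not guarantee a discretization of a process that interacts indefinitely. Once real memory may grow, neither is needed for a discretization to exist in the sense of Theorem 4.

Our lower bounds use discrete updates that magnify small differences. They do not exclude discretizations of processes whose combined discrete and continuous behaviour is contracting. They do show that a correctness theorem for unbounded interaction with non-eliminable ODEs must restrict that combined behaviour. A natural next problem is to characterize the individual processes, as opposed to the equations, for which finitely many real variables suffice.

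## Appendix

***Proof of Lemma 1.*** Take the locations as control states. Every guard and its negation are positive Boolean combinations of conditions $e<e'$ and $e\le e'$, so both are σ-definable. Hence stability, the edges and the timer flows are σ-definable. Each compressed transition relation is a countable union of finite compositions of these relations, and so is σ-definable. Observations are coordinate projections. The argument does not use disjointness of the components' variables. ∎

***Proof of Theorem 1.*** Let $S$ be $\mathit{Test}_m(\mathit{Draw})$ or $\mathit{Test}(\mathit{Draw})$, and let $D$ be a machine with $N$ registers such that $S\cong_{h,\varepsilon}D$. We prove $N\ge m$. For $\mathit{Test}(\mathit{Draw})$ this holds for every $m$, which gives the second assertion.

Fix a bisimulation and restrict it to reachable states. A *menu state* of $S$ is a state at its main external choice. Fix an initial state of $D$ related to the initial menu state. Choose a countable $K$ containing its register values and the parameters of all the definable pieces in Definition 2.

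*Step 1: decoding.* A communication transition of either system has *letter* $j$ if the observed $k$ at its target is at distance less than $1/2$ from $j$. Transitions that answer each other have the same letter. For a word $w$ over $\{1,\dots,n+2\}$, a *$w$-path* is a sequence of communications whose letters spell $w$. A *$0$-path* is a sequence of delays and communications with letter $0$.

The process $S$ has the following properties.

- A state has a transition with letter $1$ exactly when it is a menu state. At menu states, $\mathbf x\in\Gamma$.
- A $0$-path leaves $u$ unchanged.
- From a menu state with value $\xi=(u,\mathbf x)$, there is a $w$-path to a menu state for every $w$. Every $w$-path ends with accumulator value $u_w(\xi)$, where $u_w$ is the polynomial obtained by composing the operations in $w$.

We claim that

$$
\xi\ne\xi'\text{ in }[0,1]^{1+n}\quad\Longrightarrow\quad |u_w(\xi)-u_w(\xi')|>1/20\ \text{ for some }w. \tag{2}
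$$

If the accumulators agree, first apply an $o_j$ with $x_j\ne x_j'$. Two accumulator values at distance at most $1/20$ lie together in one of $[0,0.35]$, $[0.3,0.7]$ and $[0.65,1]$. On the outer intervals $|o_{n+1}'|\ge1.2$, and on the middle interval $o_{n+2}'\ge1.26$. So their distance can be increased by a factor of at least $1.2$ until it exceeds $1/20$. This proves (2).

Call a state $q$ of $D$ *ready* if it is related to a menu state. A reachable state is ready exactly when it has a transition with letter $1$, and then every state related to it is a menu state.

A ready state $q$ has a $w$-path for every $w$. If $q$ is related to a menu state with value $\xi$, each such path ends with observed $u$ within $\varepsilon$ of $u_w(\xi)$. Since $2\varepsilon<1/20$, (2) shows that $q$ determines $\xi$. Write $\Phi(q)=\xi$.

*Step 2: charts.* A *chart* consists of a generic point $p^0$ and a map $q(p)$ from an open rational box around $p^0$ to ready states, with constant control state and $K$-definable registers. We allow dimension zero and shrink boxes freely. On a chart we write $\Phi(q(p))=(u(p),\mathbf x(p))$.

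The map $\Phi\circ q$ is continuous at every generic point $p^1$ of the box. To see this, fix $w$. Choose a $w$-path from $q(p^1)$ and a rational interval $J$ of length $1/200$ containing its final observed $u$. The set of $p$ for which some $w$-path from $q(p)$ ends with observed $u$ in $J$ is a countable union of $K$-definable sets. By (G1) it contains a neighbourhood of $p^1$, and there

$$
|u_w(\Phi(q(p)))-u_w(\Phi(q(p^1)))|\le2\varepsilon+1/200<1/20 .
$$

By (2), every limit point of $\Phi(q(p))$ as $p\to p^1$ equals $\Phi(q(p^1))$. Compactness of the cube gives continuity. In particular, $u$ and $\mathbf x$ are bounded and continuous almost everywhere. They are therefore measurable and define distributions.

Charts can be *extended along paths*. Suppose a $0$-path or a $w$-path leads from $q(p^0)$ to a ready state. By (G3), that state is $q'(p^0,z^0)$ for a $K$-definable map $q'$ and a generic point $(p^0,z^0)$. Consider the condition that a path of the same kind leads from $q(p)$ to $q'(p,z)$, and that $q'(p,z)$ has a transition with letter $1$. It defines a countable union of $K$-definable sets, so by (G1) it holds near $(p^0,z^0)$. Thus $q'$ is a chart.

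Answering these paths in $S$ identifies the accumulator of the new chart. It is $u(p)$ for a $0$-path, and $u_w(u(p),\mathbf x(p))$ for a $w$-path.

*Step 3: rank.* Let $F$ be the field of germs at $p^0$ from (G2). Its elements are smooth, so the germs of distributions at $p^0$ form an $F$-vector space. Define the *rank* of the chart by

$$
\rho=\dim_F\operatorname{span}_F\{\partial u/\partial p_i\}_i .
$$

This is the rank of the $F$-linear map $X\mapsto Xu$ on vector fields with coefficients in $F$.

The fields that annihilate all $N$ register functions of $q$ form a subspace of codimension at most $N$. The local flow of such a field $X$ preserves $q$, and hence $u$. If $X\ne0$, then $X(p^0)\neq0$ by (G2), and straightening $X$ shows that $Xu=0$ as a distribution. Therefore

$$
\rho\le N. \tag{3}
$$

Adding variables on which $u$ does not depend leaves the rank unchanged. Indeed, let $F'$ be the field of germs at a generic point $(p^0,z^0)$. Suppose that distributions $a_l(p)$ satisfy $\sum_l c_l(p,z)a_l(p)=0$ on a box, with $c_l\in F'$ and $c_1=1$. For each test function $\theta(p)$, the function

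$$
z\longmapsto\sum_l\langle a_l,\ c_l(\cdot,z)\theta\rangle
$$

is continuous and vanishes as a distribution, so it vanishes everywhere. Fixing a rational $z$ gives a nontrivial relation over $F$. Thus independence over $F$ implies independence over $F'$.

*Step 4: a draw that depends on a new variable.* Take a chart of rank $\rho$ such that $q(p^0)$ is related to a menu state reached after $i<m$ draws. In Steps 4 and 5 we find a chart of rank greater than $\rho$ whose base state is related to a menu state reached after $i+1$ draws.

Consider charts $q'$ based at points of the form $(p^0,z^0)$, on boxes $U\times Z$. Let $E$ be the set of vectors $\mathbf a$ for which some such chart satisfies

$$
\mathbf x(p^0,z)=\mathbf a\quad\text{for all }z\in Z\text{ with }(p^0,z)\text{ generic}.
$$

There are only countably many $K$-definable maps, control states and rational boxes. Each choice contributes at most one vector, so $E$ is countable.

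Choose $\mathbf a\in\Gamma\setminus E$. The process $S$ has a $0$-path that draws $\mathbf a$ and returns to the menu. Answer it in $D$ and extend the chart along the answer. The new chart has accumulator $u(p)$ and satisfies $\mathbf x(p,z)\in\Gamma$ and $\mathbf x(p^0,z^0)=\mathbf a$.

Some derivative $\partial\mathbf x/\partial z_l$ has a nonzero germ. Otherwise $\mathbf x(p,z)=g(p)$ almost everywhere on a rational box $U\times Z$ around the base point. Let $z^1\in Z$ with $(p^0,z^1)$ generic. By Fubini's theorem there are sequences $p_\nu\to p^0$, $z_\nu\to z^0$ and $z'_\nu\to z^1$ with $\mathbf x(p_\nu,z_\nu)=\mathbf x(p_\nu,z'_\nu)$. Continuity at generic points gives $\mathbf x(p^0,z^1)=\mathbf a$. Hence $\mathbf a\in E$, a contradiction. In particular, the tuple $z$ is not empty.

Let $\zeta$ be a coordinate of $z$ with $\partial_\zeta\mathbf x\ne0$.

*Step 5: increasing the rank.* On vector fields in $(p,z)$ with coefficients in $F'$, define

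$$
A(X)=Xu,\qquad B_j(X)=Xx_j\quad(1\le j\le n).
$$

By Step 3, $A$ has rank $\rho$. For $\nu\ge1$, let $S$ perform the word $j^\nu$ and return to the menu, and extend the chart along the answer of $D$. The resulting accumulator is $2^{-\nu}\big(u+(2^\nu-1)x_j\big)$. By Step 3, the rank of that chart is the rank of $A+(2^\nu-1)B_j$.

Suppose, for a contradiction, that all these ranks are at most $\rho$. Then

$$
B_j(\ker A)\subseteq\operatorname{im}A. \tag{4}
$$

Indeed, suppose $AX=0$ and $B_jX\notin\operatorname{im}A$. Choose $X_1,\dots,X_\rho$ whose images under $A$ are independent. The vectors

$$
(A+\lambda B_j)X_1,\ \dots,\ (A+\lambda B_j)X_\rho,\ B_jX
$$

are independent for $\lambda=0$, and hence for all but finitely many $\lambda$. Since $(A+\lambda B_j)X=\lambda B_jX$, some $\lambda=2^\nu-1$ gives rank at least $\rho+1$. This proves (4).

Apply (4) to $\partial_\zeta\in\ker A$. We obtain

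$$
\partial_\zeta x_j=\sum_l c_{jl}\,\frac{\partial u}{\partial p_l},\qquad c_{jl}\in F'. \tag{5}
$$

The $c_{jl}$ are not all zero. Choose among them a basis $b_1,\dots,b_d$ of their span over the subfield $\{c\in F':\partial_\zeta c=0\}$. By the Wronskian criterion for differential fields, their Wronskian $W(b_1,\dots,b_d)$ with respect to $\zeta$ is nonzero. Thus

$$
\Lambda g=\frac{W(b_1,\dots,b_d,g)}{W(b_1,\dots,b_d)}
$$

is a monic linear differential operator in $\zeta$, with coefficients in $F'$, that annihilates every $c_{jl}$. The distributions $\partial u/\partial p_l$ do not depend on $\zeta$, so (5) gives

$$
\Lambda\,\partial_\zeta x_j=0\qquad(1\le j\le n). \tag{6}
$$

Write $y$ for all coordinates other than $\zeta$. Choose a box $Y\times I$ around the base point on which (6) holds, the $b_l$ are analytic, and their Wronskian does not vanish. Test (6) against products $\theta(y)\chi(\zeta)$, with $\chi$ in a countable dense family of test functions. Fubini's theorem shows that, for almost every $y$, the slice $\mathbf x(y,\cdot)$ solves the ordinary differential equation (6) on $I$ in the sense of distributions.

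Distribution solutions of a monic linear ODE with analytic coefficients are analytic. So each such slice agrees almost everywhere with an analytic curve $\gamma_y$. Every component of $\gamma_y'$ is a real linear combination of $b_1(y,\cdot),\dots,b_d(y,\cdot)$, and is therefore definable. Since $\mathbf x$ takes values in $\Gamma$, the curve $\gamma_y$ lies in the closure of $\Gamma$.

Non-integrability forces all these curves to be constant. Then $\partial_\zeta\mathbf x=0$ on $Y\times I$, contradicting Step 4. Hence one of the extended charts has rank greater than $\rho$.

Finally, the chosen initial state is a chart of dimension zero and rank zero. Applying Steps 4 and 5 $m$ times gives a chart of rank at least $m$. By (3), $N\ge m$. ∎

***Proof of Lemma 2.*** The set $\Gamma_\psi$ is closed. Suppose it contains a nonconstant analytic curve $(s,s^2,g,g^2)$ with definable derivative, where $g=\psi\circ s$. Then $s$ is nonconstant. On a subinterval where $s'\ne0$, the function $s=(s^2)'/(2s')$ is definable and injective. Either $g$ is constant, or $g=(g^2)'/(2g')$ on a smaller interval. In both cases $g$ is definable on some interval. So $\psi=g\circ s^{-1}$ is definable on an open interval, a contradiction. ∎

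***Proof of Theorem 2.*** Suppose the flow $\varphi$ is semialgebraic, and let $S$ use only $\mathbf f$. All flows $\varphi_\ell$ are then semialgebraic. Run Algorithm 1 with $\pi$ the identity, with $v$ stored in real variables, and with no list. In step 3 use the exact values at $v$, and in step 6 use the received value itself. All operations, including the computation of $\delta$, are semialgebraic. The bisimulation in the proof of Theorem 4 below applies unchanged, so $\mathbf f$ is eliminable.

Conversely, let $\mathbf f$ be eliminable. Fix a component $\varphi_i$ and an affinely parametrized segment $(t(s),\mathbf y(s))$, $0\le s\le1$, in $(0,\infty)\times\mathbb R^n$. Choose $\alpha$ and $\beta>0$ such that

$$
\psi(s)=\alpha+\beta\,\varphi_i(t(s),\mathbf y(s))
$$

takes values in $[0,1]$.

The set $\Gamma_\psi$ has a sampler that uses only $\mathbf f$. It receives $s$, clamps it to $[0,1]$, runs the ODE from $\mathbf y(s)$ until a clock reaches $t(s)$, and assigns the four coordinates. By Theorem 1 and Lemma 2, $\psi$ is semialgebraic on some open interval. It satisfies a nontrivial polynomial identity there, and by analyticity on the whole segment. Thus $\varphi_i$ is algebraic in each real variable separately.

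Fix one of these variables, $\zeta$. For each $d$, let $W_d$ be the Wronskian in $\zeta$ of the functions $\zeta^a\varphi_i^{\,b}$ with $0\le a,b\le d$. The zero sets of the analytic functions $W_d$ cover $(0,\infty)\times\mathbb R^n$. By Baire's theorem, one $W_d$ vanishes identically. The same then holds for a holomorphic extension of $\varphi_i$ to a small polydisc. So this extension is algebraic in each complex variable separately.

A holomorphic function on a polydisc that is separately algebraic is algebraic [5, Ch. IX]. By analytic continuation, $\varphi_i$ satisfies a nontrivial real polynomial identity on all of $(0,\infty)\times\mathbb R^n$. An analytic algebraic function on a connected open semialgebraic set is semialgebraic [4, §8.1]. Since $\varphi(0,\mathbf x)=\mathbf x$, the flow is semialgebraic on $[0,\infty)\times\mathbb R^n$.

Finally, let $J$ be the Jacobian at an equilibrium $\bar{\mathbf x}$. If $\varphi$ is semialgebraic, so is $t\mapsto D_{\mathbf x}\varphi(t,\bar{\mathbf x})=e^{tJ}$. Applying this matrix to a complex eigenvector shows that $e^{\lambda t}$ is algebraic in $t$ for each eigenvalue $\lambda$. This forces $\lambda=0$. ∎

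***Proof of Theorem 3.*** The linearization of (1) at the origin is $-I$, so the origin is stable. If $y_1\ne0$, put $w=y_2/y_1$ and $v=y_3/y_1$. Then $\dot w=-y_1^2v$ and $\dot v=2y_1^2w^3$, so $v^2+w^4$ is constant. As $y_1\to0$, the solution exists for all $t\ge0$ and tends to the origin. If $y_1=0$, then $\dot y_2=-y_2$ and $\dot y_3=-y_3+2y_2^3$, with the same conclusion. Hence (1) is GAS.

Let $\operatorname{sl}$ be the lemniscatic sine, defined by $\operatorname{sl}''=-2\operatorname{sl}^3$, $\operatorname{sl}(0)=0$ and $\operatorname{sl}'(0)=1$. System (1) has the solution

$$
y_1=e^{-t},\qquad y_2=y_1\operatorname{sl}(y_1^2/2),\qquad y_3=y_1\operatorname{sl}'(y_1^2/2).
$$

Let $\mathit{Draw}$ reset $\mathbf y$ to the initial value of this solution, evolve until interrupted, and assign $\mathbf x:=(y_1,y_1^2,y_2,y_2^2)$. It samples an uncountable subset of $\Gamma_\psi$ for $\psi(s)=s\operatorname{sl}(s^2/2)$. The process $\mathit{Test}(\mathit{Draw})$ is guard-free and has bounded variables. By Theorem 1 and Lemma 2, it remains to show that $\operatorname{sl}$ is not definable over $\{\exp,\sin\}$ on any open interval.

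The function $\wp=\operatorname{sl}^{-2}$ is the Weierstrass function with $(\wp')^2=4\wp^3-4\wp$, and it satisfies $\wp(\mathrm iy)=-\wp(y)$. If $\operatorname{sl}$ were definable on an open interval, then $\wp$ and $\wp'$ would be definable on a pole-free real interval $I$, and hence on $\mathrm iI$. Since $\wp(x)>0>\wp(\mathrm iy)$ for $x,y\in I$, the addition formula would define $\wp$ on the square $I+\mathrm iI$.

This contradicts a result of Jones, Kirby and Servi [14]: no restriction of a Weierstrass function to a disc is definable, with parameters, in the real field expanded by the restrictions of the complex exponential to bounded boxes. ∎

***Proof of Lemma 3.*** We use induction on the length of $\mathbf c$. For the empty list, formulas are decided by the oracle.

Suppose formulas can be decided at $\mathbf y=\Pi(\mathbf c)$. Using the oracle, enumerate the formulas that define total functions $g_0,g_1,\dots$ of the appropriate arity. The set $R=\{g_i(\mathbf y)\}$ consists of the reals definable from $\mathbf y$. It is countable and contains $\mathbb Q$. Order and equality between its listed elements can be decided by the induction hypothesis.

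Construct an order isomorphism $\mathbb Q\to R$ by back and forth. Start with the identity on $\eta\mathbb Z$. Alternately take the first unmatched element on one side, and pair it with the first element on the other side that preserves the order. Such an element exists because both sets are dense and each grid interval contains only finitely many matched points at any stage. Every element is matched after finitely many effective steps, which gives the two conversions.

The isomorphism extends to an increasing homeomorphism $\pi_{\mathbf c}$ of $\mathbb R$. It fixes $\eta\mathbb Z$, so it moves no point by more than $\eta$.

It remains to decide a formula $\chi$ at $(\mathbf y,\pi_{\mathbf c}(t))$. By o-minimality, $\{s:\chi(\mathbf y,s)\}$ has finitely many boundary points, and they all belong to $R$. Search for a finite subset of $R$ such that $\chi(\mathbf y,\cdot)$ has constant truth value on each complementary interval. This property is a formula in $\mathbf y$, so the search is effective, and it terminates.

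Compute the rational partners of these points and compare $t$ with them. This identifies the point or complementary interval containing $\pi_{\mathbf c}(t)$. The truth value of $\chi$ there is again given by a formula in $\mathbf y$. ∎

***Proof of Theorem 4.*** We first check that Algorithm 1 can be executed. The valuation $v$ is always definable from $\Pi(\mathbf c)$. In step 6 this holds because $\pi(t)$ and the value received by $S$ are entries of the extended list $\Pi(\mathbf c)$. Each use of $\varphi_\ell$ involves times in $[0,1]$ and a rational box containing $v$, which can be found by search.

The number $\delta$ exists by openness of $O_\ell$ and continuity, and it is definable from $\Pi(\mathbf c)$. By Lemma 3, $b$ is a rational greater than $a$ and can be computed. The same lemma makes all tests and rational approximations effective.

These finite symbolic computations can be programmed with integer variables and deterministic loops. The oracle is read from the constant $\sum_{i\ge1}\theta_i4^{-i}$, where $\theta_i\in\{0,1\}$ is the truth value of the $i$-th sentence. Call the resulting process $D$. Its only internal nondeterminism is the choice in step 1.

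The stable states of $D$ are those in step 4 with $a\le t<b$. Relate each reachable one to the state

$$
\big(\ell,\ \varphi_\ell(\pi(t)-\pi(a),v)\big)
$$

of $S$. This state is stable, since $0\le\pi(t)-\pi(a)<\delta$. By steps 2 and 3, the observations and offered output values of related states differ by at most $\varepsilon$. Step 1 generates exactly the finite $\tau$-sequences of $S$ that end in stable states. In particular, the initial states correspond.

Related states offer the same communication edges. An input $r$ of $D$ corresponds to the input $\pi_{(\mathbf c,t)}(r)$ of $S$. This correspondence is a bijection of $\mathbb R$ that moves values by at most $\eta\le\varepsilon$. Steps 6 and 1 therefore match communications strictly in both directions.

Now consider a delay of $D$ in which its timer goes from $t_0$ to $t_1$. The list does not change and the timer is not reset. Each execution of step 4 follows a permitted flow of $S$, and each execution of step 1 follows $\tau$-steps of $S$. Hence $S$ reaches the related state by a delay $\pi(t_1)-\pi(t_0)$. This differs from $t_1-t_0$ by at most $2\eta\le h$.

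Conversely, a delay of $S$ consists of finitely many compact flow segments separated by $\tau$-sequences. Each segment is stable except possibly at its right endpoint. By uniform continuity there is $\delta_0>0$ such that any execution of step 2 starting inside the segment chooses $\delta$ at least the smaller of $\delta_0$ and the remaining length. Moreover, $\delta$ never extends past an unstable state. So $D$ traverses each segment in finitely many iterations, and can reproduce the following $\tau$-sequence in step 1. The durations again differ by at most $2\eta$.

The relation is thus a strict $(h,\varepsilon)$-approximate bisimulation. Only step 6 appends to the list, and it appends at most two entries. If the runs of $S$ have at most $m$ external communications, so do those of $D$, and $2m$ variables hold the whole list. ∎

***Proof of Theorem 5.*** Assume statement 2. For the processes in question, sentences of $\mathcal M_S$ translate effectively into sentences of the real exponential field. Replacing the oracle in Algorithm 1 by the decision procedure gives statement 1.

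Assume statement 1. Every existential sentence of the real exponential field can be put effectively in the form

$$
\exists s_1\dots s_n\quad Q(s_1,\dots,s_n,e^{s_1},\dots,e^{s_n})=0,
$$

where $Q$ is an integer polynomial. Construct a process with a flag that is initially $0$. It receives $s_1,\dots,s_n$, computes each $e^{s_i}$ by running $\dot x=x$ or $\dot x=-x$ from $1$ for time $|s_i|$, and sets the flag to $1$ if $Q$ vanishes.

Discretize this process with $h=1$ and $\varepsilon=1/3$. The sentence is true exactly when the discretization can reach a stable state whose flag exceeds $1/2$. Enumerate the finite control paths of the discretization, including the indices used in list accesses. For each path, reaching such a state along it is a first-order statement about the real field with rational coefficients, and is decidable by Tarski's theorem. Hence the true existential sentences of the real exponential field are recursively enumerable.

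Macintyre and Wilkie [17] proved unconditionally that the theory of the real exponential field is axiomatized by a recursive set of sentences together with its true existential sentences. This complete theory therefore has a recursively enumerable axiomatization, and so it is decidable. ∎

***Proof of Theorem 6.*** The set sampled by $\mathit{Drain}$ is uncountable. Its closure is the graph of $x_2=-x_1\ln x_1$ over $[0,1]$, extended by continuity at $0$. Suppose the closure contains a nonconstant analytic curve $(x_1(\zeta),x_2(\zeta))$ with semialgebraic derivative. On some interval, $x_1>0$ and $x_1'\ne0$. There

$$
x_2'/x_1'=-1-\ln x_1
$$

is semialgebraic. Its derivative $-x_1'/x_1$ is semialgebraic too, and therefore so is $x_1$. It follows that the logarithm is semialgebraic on an open interval, which is false. The sampled set is thus non-integrable, and Theorem 1 gives both lower bounds.

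For the upper bound on $\mathit{Tanks}_m$, let the control state record the current location and the sequence of channels used so far. Let register $i$ hold the time spent in the $i$-th execution of $\mathit{Drain}$, or $0$ if that execution has not begun. A communication changes only the control state. A delay increases the register of the execution in progress, if there is one. These transition relations are semialgebraic.

For each control state, the valuation of $\mathit{Tanks}_m$ is a continuous function of the $m$ registers. Partition $[0,\infty)^m$ into countably many bounded boxes on which this function varies by at most $\varepsilon$. On each box, let the observation be one of its values. This observation map is σ-definable. Relating each reachable machine state to the state of $\mathit{Tanks}_m$ that it describes gives a $(0,\varepsilon)$-approximate bisimulation. ∎
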